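# Consensus Based Stochastic Control at a Fixed Temperature

Claude

*Autonomous unpublished manuscript*

We prove that momentum consensus-based optimization (M-CBO) finds globally optimal policies at a *fixed* inverse temperature. The convergence theorem of Lyu and Chen concerns the mean-field equation, assumes a unique minimizer with linear growth, and needs an inverse temperature that diverges as the tolerance shrinks. We treat the time-discrete system of $N$ agents, with a fixed time step and possibly random weights. The cost is locally Lipschitz and may have a continuum of minimizers. Its minimum must be an isolated critical value and lie below its lower limit at infinity. If the exploration noise decays at a rate $\sigma_2$ with $\log N/N\ll\sigma_2\ll1/\log N$, then one temperature serves every tolerance. The threshold $1/\log N$ is sharp. For a unique semismooth minimum with linear growth, accuracy $\epsilon$ costs $O(\epsilon^{-1}\log^3(1/\epsilon))$ rollouts, which no algorithm can improve beyond the logarithm.

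## 1 Introduction

When a feedback control is parameterized by a neural network, stochastic optimal control becomes a nonconvex optimization problem whose objective is known only through simulation. Consensus-based optimization (CBO) [2, 3, 4] needs no derivatives: agents move toward an average of their positions, weighted by $e^{-\beta\mathcal J}$. Lyu and Chen [1] added momentum and a decaying additive noise. Their main result [1, Theorem 4] states that the mean-field law reaches accuracy $\epsilon$ within a finite time if $\beta>\beta_0(\epsilon)$. The minimizer must be unique and lie in the support of the initial law, and the cost must grow linearly around it. These conditions exclude every differentiable cost, as well as the multiple minimizers created by network symmetries.

Long-time results have since been obtained for related dynamics. Bianchi, Dragomir and Priser [5] bound the mean-square error of a clipped scheme by $O(1/\beta)$ plus particle and discretization errors. At fixed $\beta$ their swarm keeps a positive width, although its best member approaches the minimizer as $N\to\infty$. Fornasier, Huang, Klemenc and Malaspina [6] prove convergence to a Gaussian whose mean tends to the minimizer as $\beta\to\infty$. For second-order models, Borghi, Huang and Kim [7] reach a prescribed tolerance in discrete time when $\beta$ is large, and Ha, Hoffmann and Kim [8] prove uniform propagation of chaos. Noisy evaluations are studied in [9, 10]. The optimality guarantees in [5, 6, 7, 10] concern a single minimizer, while [11, 12] handle several minimizers by changing the dynamics.

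A second line of work applies gradient steps to a Gaussian smoothing of $e^{-\beta\mathcal J}$ with shrinking radius, as in annealed mean shift [13]. Andrieu, Chopin, Fincato and Gerber [14] obtain stationarity at a fixed temperature. Global guarantees are proved by Xu [15], with $\beta$ depending on the tolerance, and by Yi, Pan, Shi and Qu [16], through convexity of the smoothed cost near the minimizer.

In this work, we exchange the quantifiers in the theorem of [1]: one $\beta$ works for all $\epsilon$. The result holds for the finite, time-discrete swarm, and the accuracy persists for all later times. It requires no uniqueness, no growth rate at the minimum, and no minimizer in the initial support. It cannot come from the mean-field limit with a fixed noise schedule, where we show that the conclusion fails. The fluctuations of size $N^{-1/2}$ are what lets the swarm choose among minimizers. To our knowledge, neither this result nor the sharp threshold and rollout complexity that accompany it were known for a consensus-based method.

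The proof uses several existing ideas. The separation of the center from Gaussian deviations appears at the mean-field level in [5, 6], and the reading of the weighted mean as a gradient step appears in [14]. Smoothing cannot raise a local maximum, a principle of scale-space theory [17]. Our treatment of saddle points adapts the two-point argument of Jin et al. [18]. The main new step is to show that the swarm spends a vanishing fraction of its time near strict saddles, with no nondegeneracy assumption. This makes its energy asymptotically monotone while the smoothing is removed.

## 2 Problem Formulation

Let $\alpha(t,\mathbf x;\theta)$ be a policy with parameter $\theta\in\mathbb R^D$. A *rollout* simulates the controlled state with a random seed $U$ and returns
$$F(\theta,U)=\int_0^{T_{\rm f}} f(t,\mathbf x_t,\alpha_t)\,dt+g(\mathbf x_{T_{\rm f}}).$$
The goal is to minimize $\mathcal J(\theta)=\mathbb E F(\theta,U)$. We assume that $\mathcal J$ is bounded below and normalize it so that $\mathcal J\ge0$.

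For a locally Lipschitz function $V$, the Clarke subdifferential $\partial V(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$. Any null set of such points may be ignored [19, Theorem 2.5.1]. We call $V(\theta)$ a *critical value* if $0\in\partial V(\theta)$. The set of critical points is closed.

## 3 Gradient-free Policy Update

### 3.1 The M-CBO Iteration

Fix $m,\gamma_1,\gamma_2,\sigma_1>0$ and a time step $h>0$. Put $t_k=kh$ and $\sigma(t)=\sigma_1e^{-\sigma_2t}$. The Euler–Maruyama scheme for the dynamics of [1], with all agents in one batch, is
$$
\begin{aligned}
\Theta^i_{k+1}&=\Theta^i_k+h\Omega^i_k-h\gamma_1(\Theta^i_k-M_k)+\sigma(t_k)\sqrt h\,\xi^i_k,\\
\Omega^i_{k+1}&=\Omega^i_k-hm(\Theta^i_k-M_k)-h\gamma_2\Omega^i_k+\sigma(t_k)\sqrt{hm}\,\hat\xi^i_k,
\end{aligned}
\qquad M_k=\frac{\sum_iW^i_k\Theta^i_k}{\sum_iW^i_k}.\tag{1}
$$
The vectors $\Xi^i_k=(\xi^i_k,\hat\xi^i_k)$ are independent standard Gaussians, and the initial states are i.i.d. with law $\rho_0$. In the variables $(\Theta,\Omega/\sqrt m)$, the linear part of (1) is
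$$A=I-hB,\qquad B=\begin{pmatrix}\gamma_1&-\sqrt m\\ \sqrt m&\gamma_2\end{pmatrix}\otimes I_D .$$

### 3.2 Monte Carlo Weights

We allow weights $W^i_k=W_\beta(\Theta^i_k,U^i_k)\in(0,1]$, computed with fresh i.i.d. seeds. We require only that
$$\mathbb E\,W_\beta(\theta,U)=e^{-\beta V(\theta)}$$
for a function $V$ that does not depend on $\beta$. There are three main examples. In the last two, $F_1,\dots,F_n$ are independent rollouts with values in $[0,\bar F]$, the number $\kappa\in(0,1/\bar F)$ is fixed, and the admissible values of $\beta$ are $\beta=n\kappa$.

* **(W1) Exact cost.** Here $W=e^{-\beta\mathcal J}$ and $V=\mathcal J$. This is the setting of the analysis in [1].
* **(W2) Product weight.** Here $W=\prod_j(1-\kappa F_j)$ and $V=-\kappa^{-1}\log(1-\kappa\mathcal J)$, which has the same minimizers and critical points as $\mathcal J$. Removing bias by a product is the device behind Poisson estimators [20].
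* **(W3) Sample average.** Here $W=\exp(-\frac\beta n\sum_jF_j)$ and $V=-\kappa^{-1}\log\mathbb Ee^{-\kappa F}$. Its minimizers can differ from those of $\mathcal J$. Theorem 3 gives conditions under which they agree.

## 4 Convergence Analysis

**Assumption 1.**

1. $V$ is locally Lipschitz, and $\underline V:=\inf V<V_\infty:=\liminf_{|\theta|\to\infty}V(\theta)\le\infty$.
2. $q:=\|A\|<1$. This holds whenever $h<2\min\{\gamma_1,\gamma_2\}/\|B\|^2$.
3. $\rho_0$ has a finite second moment. Its $\theta$-marginal has bounded support or gives positive mass to $\{V<V_\infty\}$.

For (W1), items 1 and 3 follow from the hypotheses of [1, Theorem 4]. Item 3 also allows all agents to start at one arbitrary point.

For a set $S\subset\mathbb R^D$, define
$$E_k[S]=\frac1{2N}\sum_{i=1}^N\Big(\operatorname{dist}(\Theta^i_k,S)^2+m^{-1}|\Omega^i_k|^2\Big).$$
When $S$ is the unique minimizer, this is the energy of [1] evaluated at the empirical measure. We let $N\to\infty$ and choose $\sigma_2$ so that
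$$\sigma_2\log N\to0,\qquad \frac{N\sigma_2}{\log N}\to\infty.\tag{2}$$
All other parameters stay fixed. Put $T^*=\sigma_2^{-1}\log(1/\sigma_2)$. We write "w.h.p." for "with probability tending to one".

**Theorem 1.** *Under Assumption 1 there are constants $C_0,\beta_1$ with the following property. Fix an admissible $\beta\ge\beta_1$, and let $\ell_\beta$ be the largest critical value of $V$ not exceeding $\underline V+(D\log\beta+C_0)/\beta$. Then, under (2),*
$$\sup_{k:\,t_k\ge T^*}E_k\big[\{V\le\ell_\beta\}\big]\to0\quad\text{in probability.}$$
*In particular, suppose that $\underline V$ is isolated among the critical values. Then there is $\beta_0$ such that, for every fixed admissible $\beta\ge\beta_0$ and every $\epsilon>0$,*
$$\mathbb P\big(E_k[\operatorname{argmin}V]\le\epsilon\ \text{ whenever }t_k\ge T^*\big)\to1 .$$

*Proof.* See Appendices A and B. ∎

The minimum is an isolated critical value if $V$ is real analytic, or more generally if its restriction to each ball is definable in an o-minimal structure [21]. The same holds under a Polyak–Łojasiewicz inequality near the minimizers. With (W2), Theorem 1 gives convergence to $\operatorname{argmin}\mathcal J$ using a fixed number of rollouts per evaluation. Under the cost assumptions of [1] alone, with (W1), the first assertion bounds the energy at all late times by $O(\beta^{-2}\log^2\beta)+o_{\mathbb P}(1)$.

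**Remark.** The decay rate printed in [1, Theorem 4] exceeds $2\sigma_2$, and such a rate cannot persist to arbitrarily small $\epsilon$. Indeed, the centered mean-field process solves $dX=-BX\,dt+\sigma(t)\,dW$. Its variance is therefore at least $c\,\sigma(t)^2$ for $t\ge1$, whatever $\beta$ is. Our comparison is with the convergence assertion of that theorem, and we do not use its proof.

By Lemma 1 below, all positions converge almost surely to a common point $\theta_\infty$. The next result shows that the scale $1/\log N$ in (2) is sharp.

**Theorem 2.** *Let Assumption 1 hold with $V$ even and $\rho_0=\mathcal N(0,I_D)\otimes\delta_0$, the initialization used in [1]. Fix any admissible $\beta$. If $\sigma_2\le\frac1{2h}\log\frac1q$ and $\sigma_2\log N\to\infty$, then $\theta_\infty\to0$ in probability.*

*Proof.* See Appendix C. ∎

For $V=(|\theta|^2-1)^2$, the swarm then ends at a local maximum. This includes the mean-field regime, in which $\sigma_2$ is fixed and $N\to\infty$.

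We next quantify Theorem 1 for the costs considered in [1].

**Assumption 2.** The cost $\mathcal J$ is locally Lipschitz, with minimum $\underline J=\mathcal J(\tilde\theta)$.

1. There are $\eta,R_0,\delta_J>0$ such that $\mathcal J(\theta)-\underline J\ge\eta|\theta-\tilde\theta|$ for $|\theta-\tilde\theta|\le R_0$, and $\mathcal J-\underline J>\delta_J$ elsewhere.
2. As $\theta\to\tilde\theta$ through points of differentiability, $\mathcal J(\theta)-\underline J\le\langle\nabla\mathcal J(\theta),\theta-\tilde\theta\rangle+o(|\theta-\tilde\theta|)$.

Item 1 is the growth condition of [1]. Item 2 is an additional, one-sided semismoothness condition. It holds for functions that are weakly convex near $\tilde\theta$, and for all definable locally Lipschitz functions [22].

**Theorem 3.** *Let Assumption 2 hold, and use (W1), (W2) or (W3). For (W3), assume that $\theta\mapsto F(\theta,\cdot)$ is locally Lipschitz into $L^1$ and that $\kappa$ is a sufficiently small constant. Let items 2 and 3 of Assumption 1 hold. For every sufficiently large fixed admissible $\beta$ there is $C$ such that, under (2), w.h.p.*
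$$\sup_{k:\,t_k\ge T^*}E_k[\{\tilde\theta\}]\le C\sigma_2^2 .$$
*Thus the choice $\sigma_2=\sqrt{\epsilon/C}$, $N=\lceil\sigma_2^{-1}\log^2(1/\sigma_2)\rceil$ reaches and keeps accuracy $\epsilon$ w.h.p. as $\epsilon\to0$. It uses $O(\epsilon^{-1}\log^3(1/\epsilon))$ evaluations or rollouts up to time $T^*$.*

*Conversely, for each $\epsilon\le1/4$ there are two problems satisfying Assumption 2, with bounded Lipschitz rollouts, for which the following holds. Any algorithm that uses fresh rollouts and returns $\hat\theta$ with $\mathbb P(\frac12|\hat\theta-\tilde\theta|^2\le\epsilon)\ge\frac23$ on both problems needs a budget of at least $1/(36\pi^2\epsilon)$ rollouts.*

*Proof.* See Appendix D. ∎

## 5 Conclusion

The accuracy of M-CBO can be increased without changing the temperature, the time step or the number of rollouts per evaluation. It suffices to add agents and let the noise decay more slowly. Our results are asymptotic in $N$. The constants depend on the cost, on $\beta$ and on $D$, and we claim no polynomial dependence on the dimension. We have not shown that the second condition in (2) is necessary. Random batches and the Adam-CBO variant of [1] are not covered.

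## A Dynamics of the Center of Mass

Put $a=h\sigma_2$. We may assume that $qe^{2a}\le1$. Constants $c,C$ never depend on $N$, $a$ or $k$, and a bar denotes an average over agents.

Let $Z^i_k=(\Theta^i_k,\Omega^i_k/\sqrt m)$, and define
$$z_k=(x_k,v_k)=\bar Z_k,\qquad Y^i_k=Z^i_k-z_k,\qquad \varrho_k^2=\frac1N\sum_i|Y^i_k|^2,\qquad d_k=M_k-x_k .$$
Then (1) becomes
$$
\begin{aligned}
Y^i_{k+1}&=AY^i_k+\sqrt h\,\sigma(t_k)(\Xi^i_k-\bar\Xi_k),\\
z_{k+1}&=z_k-hB(-d_k,v_k)+\sqrt h\,\sigma(t_k)\bar\Xi_k .
\end{aligned}\tag{3}
$$
A Gaussian sample mean is independent of the residuals. Hence the process $Y$ is independent of the whole sequence $\bar\Xi=(\bar\Xi_k)_k$. Set
$$k_0=1+\Big\lceil\frac{2\log N}{\log(1/q)}\Big\rceil,\qquad k_1=\Big\lceil\frac{3\log N}a\Big\rceil .$$
Under (2), we have $ak_0\to0$ and $k_1=o(N)$. We first treat the times after $k_1$ and before $k_0$.

**Lemma 1.** *Almost surely, all $Z^i_k$ converge to a common point $(\theta_\infty,0)$. Moreover,*
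$$\sum_{k\ge k_1}\big(|z_{k+1}-z_k|+\varrho_k\big)\le C|v_{k_1}|+O_{\mathbb P}(N^{-5/2}/a).$$

*Proof.* By (3), $\|\varrho_{k+1}\|_{L^2}\le q\|\varrho_k\|_{L^2}+Ce^{-ak}$, so $\|\varrho_k\|_{L^2}\le Ce^{-ak}$. Since $M_k$ is a convex combination of the positions, $|d_k|\le\sqrt N\varrho_k$. Up to the noise term,
$$v_{k+1}=(1-h\gamma_2)v_k+h\sqrt m\,d_k,\qquad x_{k+1}-x_k=h\gamma_1d_k+h\sqrt m\,v_k,$$
and $|1-h\gamma_2|\le q$. Therefore the sum in the statement, and also $\sum_{k\ge k_1}|v_k|$, is at most
$$C|v_{k_1}|+C\sum_{k\ge k_1}\big(\sqrt N\varrho_k+e^{-ak}|\bar\Xi_k|\big).$$
The last series has mean at most $C\sqrt Ne^{-ak_1}/a$. Both assertions follow. ∎

**Lemma 2.** *Under (2) there is $R$, independent of $\beta$, such that for every sufficiently large $\beta$ we have $\max_{k\le k_0}|z_k|\le R$ w.h.p.*

*Proof.* Choose $\underline V<l_1<l_2<V_\infty$ and let $\mathcal O=\{V<l_1\}$. If the initial positions do not have bounded support, choose $l_1$ so that $\mathcal O$ has positive initial mass. Let the ball $B(0,R_1)$ contain $\{V<l_2\}$, and also the initial support if it is bounded. Put
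$$R=\max\{|\mathbb EZ^1_0|+1,\ (2R_1+3)/(1-q)\}.$$

The law of large numbers, Chebyshev's inequality and $k_0=O(\log N)$ show that w.h.p. $|z_0|\le R$, and that $\varrho_k\le C$ and $\sqrt h\sigma_1|\bar\Xi_k|\le1$ for all $k\le k_0$. By (3) and $\|hB\|\le2$, we then have $|z_{k+1}|\le q|z_k|+2|M_k|+1$. It therefore suffices to prove inductively that $|M_k|\le R_1+1$.

Let $k\ge1$, and suppose that the bounds hold at step $k-1$. Before the noise is added, the new positions have bounded mean square, so half of them lie in a fixed ball. Since $\sigma(t_{k-1})\in[\sigma_1/2,\sigma_1]$, each of these lands in $\mathcal O$ independently, with probability bounded below. Except with probability $O(1/N)$, a fraction at least $c$ of the agents thus lies in $\mathcal O$.

Now condition on the positions and apply Chebyshev's inequality to the weights. Except with probability $O_\beta(1/N)$,
$$\frac1N\sum_iW^i_k\ge\frac c2e^{-\beta l_1},\qquad \frac1N\sum_iW^i_k|\Theta^i_k|\mathbf 1_{\{|\Theta^i_k|>R_1\}}\le Ce^{-\beta l_2},$$
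where $c$ and $C$ do not depend on $\beta$. Hence $|M_k|\le R_1+1$ for large $\beta$. At $k=0$, either $|M_0|\le R_1$ trivially, or the law of large numbers supplies the required fraction in $\mathcal O$. A union bound over $k\le k_0$ finishes the proof. ∎

**Gaussian deviations.** Let $\Sigma=h\sigma_1^2\sum_{j\ge0}e^{2a(j+1)}A^j(A^j)^\top$. Then $A\Sigma A^\top+h\sigma_1^2I=e^{-2a}\Sigma$ and $cI\le\Sigma\le CI$. Write the position block of $\Sigma$ as $s_0^2I_D$. Put $s_k=s_0e^{-ak}$, and fix a constant $\bar s\ge s_0$.

We have $Y^i_k=X^i_k-\bar X_k$, where the independent processes $X^i$ solve $X^i_{k+1}=AX^i_k+\sqrt h\sigma(t_k)\Xi^i_k$ with $X^i_0=Z^i_0$. Given $Z^i_0$, the vector $X^i_k$ is Gaussian with mean $A^kZ^i_0$ and covariance $e^{-2ak}\Sigma-A^k\Sigma(A^k)^\top$. At $k=k_0-1$, its law is therefore within $Cq^k\le CN^{-2}$ of $\mathcal N(0,e^{-2ak}\Sigma)$ in total variation.

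By maximal coupling, we can replace $Y_{k_0-1}$ by the residuals of an i.i.d. sample from this Gaussian, still independent of $\bar\Xi$. We then restart (1) with the same center and the same future noise. This changes the trajectory with probability $O(1/N)$, so we work with the restarted process when proving Theorems 1 and 3. For $k\ge k_0$ it satisfies
$$G^i:=\frac{\Theta^i_k-x_k}{s_k}=\mu^i+\alpha\,(\xi^i_{k-1}-\bar\xi_{k-1}),\qquad c\le\alpha\le1.\tag{4}$$
Here $(\mu^i)$ is a function of $Y_{k-1}$, distributed as the residuals of an i.i.d. $\mathcal N(0,(1-\alpha^2)I_D)$ sample. Chebyshev's inequality and $k_1=o(N)$ also give
$$\varrho_k\le Cs_k\quad\text{for all }k_0\le k\le k_1,\quad\text{w.h.p.}\tag{5}$$

**The smoothed cost.** Let $G\sim\mathcal N(0,I_D)$ and $w=e^{-\beta V}$. Define
$$w_s(x)=\mathbb E\,w(x+sG),\qquad u_s=-\log w_s,\qquad H_s(x,v)=u_s(x)+\frac{|v|^2}{2s^2}\ge0 .$$
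The function $H$ is real analytic in $(x,v,s)$ for $s>0$. The matrix $I-s^2\nabla^2u_s(x)$ is the covariance of $G$ under the weight $w(x+sG)$, and $w_s$ solves $\partial_sw_s=s\Delta w_s$. Thus
$$s^2\nabla^2H_s\le I,\qquad s\,\partial_su_s=s^2\big(\Delta u_s-|\nabla u_s|^2\big).\tag{6}$$

From now on, constants may depend on $\beta$. Let $K$ be compact. Since $w$ is bounded and locally Lipschitz, $|w(x+y)-w(x)|\le C|y|$ for $x\in K$ and all $y$. Differentiating the Gaussian kernel and subtracting $w(x)$, we obtain, for $x\in K$ and $0<s\le\bar s$,
$$w_s\ge c,\qquad |\nabla u_s|+|\partial_su_s|+s|\nabla^2u_s|\le C,\qquad |u_s-\beta V|\le Cs.\tag{7}$$
Splitting $w$ with a smooth cutoff and using Gaussian tails also gives, for each fixed $r>0$ and uniformly on $K$,
$$-\nabla w_s(x)=\beta\,\mathbb E\big[(w\nabla V)(x+sG)\,\mathbf 1_{\{|sG|\le r\}}\big]+o(1)\qquad(s\to0).\tag{8}$$

**Sampling errors.** With $s=s_k$, let $\phi(x,y)=\big(w(x+sy),\ s^{-1}(w(x+sy)-w(x))\,y\big)$. Then $\mathbb E\phi(x,G)=(w_s,\nabla w_s)(x)$. Define
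$$\chi_k=(\chi^0_k,\chi^1_k)=\frac1N\sum_i\big(W^i_k-w(\Theta^i_k)\big)(1,G^i),$$
$$r_k=(r^0_k,r^1_k)=\frac1N\sum_i\phi(x_k,G^i)-(w_s,\nabla w_s)(x_k).$$
Because $\sum_iG^i=0$,
$$d_k=s\,\frac{s\nabla w_s(x_k)+s\,r^1_k+\chi^1_k}{w_s(x_k)+r^0_k+\chi^0_k}.\tag{9}$$

**Lemma 3.** *Assume (4) and $s_k\le\bar s$. Let $p=12D$, and write $\|X\|=\mathbb E[|X|^p\mathbf 1_{\{x_k\in K\}}\mid\bar\Xi]^{1/p}$. Then*
$$\|\chi_k\|+\|r^0_k\|+s_k^{1/12}\|r^1_k\|\le CN^{-1/2}.$$

*Proof.* We use two facts. First, independent centered vectors satisfy the Marcinkiewicz–Zygmund inequality
$$\mathbb E\Big|\frac1N\sum_iX^i\Big|^p\le CN^{-p/2}\cdot\frac1N\sum_i\mathbb E|X^i|^p.$$
Second, any $j\le2N/3$ residuals of a standard Gaussian sample have covariance $(I_j-N^{-1}\mathbf 1\mathbf 1^\top)\otimes I_D$. This matrix is at most the identity and has determinant at least $3^{-D}$. The joint density of these residuals is therefore at most $3^{D/2}$ times the i.i.d. density. After splitting a sum into two halves, we may thus bound its moments as if the residuals were i.i.d.

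Given the positions and $\bar\Xi$, the summands of $\chi_k$ are independent, centered and bounded by $1+|G^i|$. Since the $G^i$ are independent of $\bar\Xi$, the bound for $\chi_k$ follows.

Let $\psi(x,\mu)=\mathbb E\phi(x,\mu+\alpha G)$. Condition on $\bar\Xi$ and on the history through the weights of step $k-1$. This fixes $x_k$ and the $\mu^i$, and does not affect the law of the residuals $\xi^i_{k-1}-\bar\xi_{k-1}$. Since $|\phi|\le C(1+|y|^2)$, the two facts give
$$\Big\|\frac1N\sum_i\big(\phi(x_k,G^i)-\psi(x_k,\mu^i)\big)\Big\|\le CN^{-1/2}.$$

It remains to bound $Q(x)=\frac1N\sum_i\psi(x,\mu^i)-\mathbb E\phi(x,G)$ uniformly on $K$. This random function is independent of $\bar\Xi$. Let $K'$ be the $\bar s$-neighborhood of $K$. Differentiating the Gaussian kernel as in (7), and using $\alpha\ge c$, gives
$$|\psi^0|+|\nabla_x\psi^0|+|\psi^1|+s|\nabla_x\psi^1|\le C(1+|\mu|^2)\quad\text{for a.e. }x\in K'.$$
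Hence $Q^0$, $\nabla Q^0$, $Q^1$ and $s\nabla Q^1$ have $p$-th moments at most $CN^{-p/2}$ at almost every such $x$. Morrey's inequality on balls of radius $t\le\bar s$ reads
$$\sup_K|Q^j|^p\le Ct^{-D}\int_{K'}\big(|Q^j|^p+t^p|\nabla Q^j|^p\big).$$
Take $t=\bar s$ for $j=0$ and $t=s$ for $j=1$, and note that $D/p=1/12$. ∎

Define $e_k$ by
$$z_{k+1}=\Phi_{s_k}(z_k)+s_ke_k,\qquad \Phi_s(z)=z-hs^2B\nabla H_s(z).\tag{10}$$
Suppose that $x_k\in K$ and that $|\chi_k|+|r_k^0|$ is below a small constant. Then (3), (7) and (9) give $|e_k|\le C(|\chi_k|+|r^0_k|+s_k|r^1_k|+|\bar\Xi_k|)$. Lemma 3 therefore implies
$$\mathbb E\big[(|e_k|\wedge1)^2\,\mathbf 1_{\{x_k\in K\}}\ \big|\ \bar\Xi_j\big]\le C/N\qquad(j<k).\tag{11}$$

**Lemma 4.** *Let $P_k=s_k^2|\nabla H_{s_k}(z_k)|^2=s_k^2|\nabla u_{s_k}(x_k)|^2+|v_k|^2/s_k^2$. There is $c_0>0$ such that*
$$H_{s_k}(z_{k+1})\le H_{s_k}(z_k)-2c_0P_k+C|e_k|^2 .$$

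*Proof.* Put $y=s_k\nabla H_{s_k}(z_k)$. By (6) and (10), the increment of $H_{s_k}$ is at most
$$\langle y,e_k-hBy\rangle+\tfrac12|e_k-hBy|^2=\tfrac12\big(|Ay+e_k|^2-|y|^2\big).$$
Now use $\|A\|<1$ and Young's inequality. ∎

## B Global Convergence at a Fixed Temperature

Put $\mathcal H_k=H_{s_{k-1}}(z_k)$. For $\beta\ge1$, we have $w\ge e^{-\beta\underline V-C}$ on a ball of radius $1/\beta$ around a minimizer. Hence $w_s(x)\ge c\beta^{-D}e^{-\beta\underline V}$ for $|x|\le R$ and $s_0/2\le s\le\bar s$, with $c$ independent of $\beta$. By Lemma 2, w.h.p.
$$\mathcal H_{k_0}\le\Lambda:=\beta\underline V+D\log\beta+C_0,$$
where $C_0$ is independent of $\beta$. Choose $\beta_1\ge1$ so that Lemma 2 applies and $\Lambda+1<\beta V_\infty$ for all $\beta\ge\beta_1$. Fix such a $\beta$.

Since $\limsup_{|x|\to\infty}\sup_{s\le\bar s}w_s(x)\le e^{-\beta V_\infty}$, some closed ball $K$ contains all the sets $\{u_s\le\Lambda+1\}$ with $s\le\bar s$. Let $\tau$ be the first $k\ge k_0$ at which
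$$\mathcal H_k>\Lambda+1,\qquad\text{or}\qquad\sum_{k_0\le j<k}|e_j|^2>1,\qquad\text{or}\qquad k=k_1 .$$
In this appendix all time indices are at least $k_0$. For $k<\tau$ we have $x_k\in K$, $|v_k|\le Cs_k$ and $P_k\le C$. In particular, $z_k$ lies in a fixed closed ball $\mathcal B$.

Let $\Gamma_k=u_{s_k}(x_k)-u_{s_{k-1}}(x_k)$. Replacing $s_{k-1}$ by $s_k$ increases the kinetic term by at most $aP_k$. For large $N$, Lemma 4 therefore gives
$$\mathcal H_{k+1}\le\mathcal H_k-c_0P_k+\Gamma_k+C|e_k|^2 .\tag{12}$$
By (7), $|\Gamma_k|\le C(s_{k-1}-s_k)$ for $k<\tau$. Summing (12) over $k<\tau-1$ gives the first of the following bounds. The second follows from (11) and $k_1=o(N)$:
$$\sum_{k<\tau}P_k\le C,\qquad\sum_{k<\tau}|e_k|^2=o_{\mathbb P}(1).\tag{13}$$

We must show that $\sum_{k<\tau}\Gamma_k^+\to0$. By (6), the only obstacle is the time spent where $\Delta u_s<0$.

We start with a geometric lemma, whose first inequality is a real version of Teissier's idealistic Bertini theorem. We use analytic cell decomposition and definable choice for globally subanalytic sets [23], together with two classical results.

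* *Łojasiewicz inequality* [24]. If $\Psi$ is analytic near a compact set, there is $\vartheta\in(\frac12,1)$ such that $|\Psi|^\vartheta\le C|\nabla\Psi|$ at the points of that set where $|\Psi|$ is small.
* *Puiseux theorem with a parameter* [25]. Let $z(s,t)$ be bounded and globally subanalytic on $I\times(0,1)$, where $I$ is an open interval. There are a subinterval $I'$ and an integer $l\ge1$ such that $z(s,t^l)$, for small $t>0$, extends analytically to a neighborhood of $I'\times\{0\}$.

**Lemma 5.** *Fix $\underline s\in(0,\bar s)$. There is a finite set such that the following holds on every compact interval $I\subset[\underline s,\bar s]$ avoiding it. The values of $H_s$ at its critical points in $\mathcal B$ are given by finitely many analytic functions $c_1(s)<c_2(s)<\cdots$. Moreover, there are $\nu\in(\frac12,1)$ and $\delta_1>0$ such that each $\Psi(z,s)=H_s(z)-c_j(s)$ satisfies*
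$$|\partial_s\Psi|\le C|\nabla_z\Psi|,\qquad|\Psi|\le C|\nabla_z\Psi|^{2\nu}\qquad\text{on }(\mathcal B\times I)\cap\{|\Psi|\le\delta_1\}.\tag{14}$$

*Proof.* The set of pairs $(s,H_s(z))$ with $s\in[\underline s,\bar s]$, $z\in\mathcal B$ and $\nabla H_s(z)=0$ is compact and subanalytic. Its fibers over $s$ are null by Sard's theorem, hence finite. Cell decomposition gives the functions $c_j$ outside a finite set.

We claim that for all but finitely many $s$ there is $C(s)$ with
$$|\partial_s\Psi|\le C(s)\big(|\nabla_z\Psi|+|\Psi|\big)\quad\text{on }\mathcal B\times\{s\}.\tag{15}$$
Otherwise (15) fails on an interval. Definable choice then gives $z(s,t)\in\mathcal B$ at which $t|\partial_s\Psi|>|\nabla_z\Psi|+|\Psi|$. After shrinking the interval and replacing $t$ by a power of $t$, we may assume that $z$ is analytic up to $t=0$. The strict inequality still holds.

The analytic function $\varphi(s,t)=\Psi(z(s,t),s)$ either vanishes identically or equals $t^j\varphi_1(s,t)$ with $\varphi_1(\cdot,0)\not\equiv0$. In both cases there is an $s$ such that $|\partial_s\varphi|\le C|\varphi|$ for small $t$. Since $\partial_s\Psi=\partial_s\varphi-\langle\nabla_z\Psi,\partial_sz\rangle$, we get $|\partial_s\Psi|\le C(|\Psi|+|\nabla_z\Psi|)$ along $z(s,t)$. This contradicts the strict inequality as $t\to0$, and proves the claim.

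The least constant $C(s)$ in (15) is subanalytic, hence continuous outside a finite set. So we may assume that it is bounded on $I$. The Łojasiewicz inequality in $(z,s)$, combined with (15), gives $|\Psi|^\vartheta\le C(|\nabla_z\Psi|+|\Psi|)$. For small $|\Psi|$ the last term can be absorbed. Together with (15), this proves (14) with $\nu=1/(2\vartheta)$. ∎

The next lemma shows that the center hardly moves during most windows of length $O(\log N)$.

**Lemma 6.** *Fix $\underline s,r>0$, and let $T=O(\log N)$. Call $k$ restless if $k<\tau$, $s_k\ge\underline s$, and either $k+T\ge\tau$ or $\sum_{j=k}^{k+T-1}|z_{j+1}-z_j|>r$. Then $a\,\mathbb E\,\#\{\text{restless }k\}\to0$.*

*Proof.* The set $\mathcal K=\{k<\tau:s_k\ge\underline s\}$ has at most $C/a$ elements, so convergence in probability suffices. By (11),
$$b:=a+\sum_{k\in\mathcal K}|e_k|^2=O_{\mathbb P}\Big(a+\frac1{aN}\Big).$$
We may assume that $b\le1$. Fix $\delta>0$. The constants below may depend on $\delta$.

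Remove from $\mathcal K$ the indices for which $s_k$ lies in a small fixed neighborhood of the finite set of Lemma 5. Choose the neighborhood so that at most $\delta/a$ indices are lost. Remove also the indices with $P_k+|e_k|^2\ge\delta_0$. By (13) and the definition of $\tau$, there are at most $C/\delta_0$ of these. What remains is a union of boundedly many integer intervals.

Take $\delta_1$ smaller than a quarter of the gaps between the $c_j$, and then take $\delta_0$ small. By compactness, $H_{s_k}(z_k)$ is within $\delta_1$ of some $c_j(s_k)$ at every remaining index. It changes by $O(\sqrt{\delta_0}+a)$ per step, so $j$ is constant on each interval.

On one such interval, write $\Psi_k=\Psi(z_k,s_k)$. By (10), $|z_{k+1}-z_k|^2\le C(P_k+|e_k|^2)$. The first inequality in (14) and the smoothness of $\Psi$ give
$$|\Psi(z_{k+1},s_{k+1})-\Psi(z_{k+1},s_k)|\le Ca\big(\sqrt{P_k}+|e_k|+a\big).$$
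With Lemma 4, this yields $\Psi_{k+1}\le\Psi_k-c_0P_k+C(a^2+|e_k|^2)$. We sum and apply the second inequality in (14). For $j<l$ in the interval,
$$\sum_{k=j}^{l-1}P_k\le C\big(P_j^\nu+P_l^\nu+b\big).\tag{16}$$

Suppose that $\sum P_k\le Cb^\gamma$ on the interval. By (13), this holds with $\gamma=0$. Fix $\delta'>0$, and discard the interval if it has fewer than $3\delta'/a$ elements. Otherwise choose $j$ among its first $\delta'/a$ indices and $l$ among its last $\delta'/a$ indices, with $P_j,P_l\le Cab^\gamma\le Cb^{1+\gamma}$. By (16), on $[j,l)$ the exponent $\gamma$ improves to $\min\{1,\nu(1+\gamma)\}$. Since $\nu>\frac12$, it reaches $1$ after a bounded number of rounds.

For small $\delta'$, we thus obtain boundedly many intervals that cover all but $3\delta/a$ indices of $\mathcal K$, and on which $\sum|z_{k+1}-z_k|^2\le Cb$. If $k$ is restless and $[k,k+T]$ lies in one of these intervals, then $\sum_{j=k}^{k+T-1}|z_{j+1}-z_j|^2\ge r^2/T$. There are at most $CT^2b$ such indices. Therefore
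$$a\,\#\{\text{restless }k\}\le3\delta+CaT+CaT^2b .$$
Here $aT\to0$ and $aT^2b=O_{\mathbb P}(a^2T^2+T^2/N)\to0$ by (2). Since $\delta$ is arbitrary, the lemma follows. ∎

**Lemma 7.** *For all $\underline s,\delta>0$,*
$$a\,\mathbb E\,\#\{k<\tau:\ s_k\ge\underline s,\ s_k^2\Delta u_{s_k}(x_k)\le-\delta\}\to0 .$$

*Proof.* The relevant pairs $(z,s)$ lie in a compact set. Fix a point $(z^*,s^*)$ of this set. It suffices to prove, for some $r>0$, that $a\sum_k\mathbb P(S_k)\to0$. Here $S_k=\{k<\tau,\ |z_k-z^*|<r\}$, and the sum runs over the $k$ with $s_k\ge\underline s$ and $|s_k-s^*|<r$.

**Step 1 (Expansion).** The matrix $(s^*)^2\nabla^2u_{s^*}(x^*)$ has an eigenvalue $-\mu<0$. On the associated position–momentum plane, $(s^*)^2B\nabla^2H_{s^*}(z^*)$ has determinant $-\mu(\gamma_1\gamma_2+m)<0$. Hence $\mathsf L=\nabla\Phi_{s^*}(z^*)$ has a real eigenvalue greater than $1$.

Split $\mathbb R^{2D}=E_+\oplus E_-$ according to whether the eigenvalues of $\mathsf L$ have modulus greater than $1$ or at most $1$. There are norms on these spaces and numbers $\lambda_+>\lambda_->1$ such that $|\mathsf Ly|_+\ge\lambda_+|y|_+$ on $E_+$ and $|\mathsf Ly|_-\le\lambda_-|y|_-$ on $E_-$. Put $\varphi(y)=|y_+|_+-|y_-|_-$ and $\lambda=(\lambda_++\lambda_-)/2$.

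If $\mathsf L'$ is within $(\lambda_+-\lambda_-)/2$ of $\mathsf L$ in the operator norm induced by $|y_+|_++|y_-|_-$, then $\varphi(\mathsf L'y)\ge\lambda\varphi(y)$. For small $r$, it follows that
$$\varphi\big(\Phi_s(z)-\Phi_s(z')\big)\ge\lambda\,\varphi(z-z')\qquad\text{for }z,z'\in\bar B(z^*,2r),\ |s-s^*|\le2r.\tag{17}$$

**Step 2 (The trapping set is thin).** Let $T=\lceil\log N/\log\lambda\rceil$, and fix $L\ge1$. Let $\mathcal T_k$ be the set of starting points $z^{(1)}$ of sequences $z^{(1)},\dots,z^{(T+1)}$ in $\bar B(z^*,2r)$ that satisfy
$$z^{(j+1)}=\Phi_{s_{k+j}}(z^{(j)})+s_{k+j}e^{(j)},\qquad\sum_{j=1}^T\lambda^{-j}|e^{(j)}|\le LN^{-1/2}.$$
This set is compact and deterministic. Since $aT\to0$, (17) applies at every step. For $z,z'\in\mathcal T_k$ it gives
$$\varphi(z-z')\le C\lambda^{-T}+CLN^{-1/2}.$$
Fix a unit vector $\mathbf n\in E_+$. Every line parallel to $\mathbf n$ then meets $\mathcal T_k$ in a set of diameter at most $CLN^{-1/2}$.

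**Step 3 (The mean noise misses the trapping set).** Let $\zeta=\sqrt N\langle\bar\Xi_k,\mathbf n\rangle$. This standard Gaussian is independent of the history through the weights of step $k$, which determines $S_k$. It is also independent of the component of $\bar\Xi_k$ orthogonal to $\mathbf n$. Given this history and this component, $z_{k+1}$ equals a fixed vector plus $\sqrt h\sigma(t_k)N^{-1/2}\zeta\,\mathbf n$, where $\sigma(t_k)\ge c$.

By Step 2, there is $C'$ such that the set of $\zeta$ for which $z_{k+1}\in\mathcal T_k$ cannot meet both half-lines $\{\zeta>C'L\}$ and $\{\zeta<-C'L\}$. With $\pi_L=\mathbb P(\zeta>C'L)$, this gives
$$\mathbb P\big(S_k,\ |\zeta|>C'L,\ z_{k+1}\in\mathcal T_k\big)\le\pi_L\mathbb P(S_k).$$

Let $\mathcal E=\sum_{j=1}^T\lambda^{-j}(|e_{k+j}|\wedge1)\mathbf 1_{\{x_{k+j}\in K\}}$. By (11), $\mathbb P(\mathcal E>LN^{-1/2}\mid\bar\Xi_k)\le C/L$. If $S_k$ occurs, $\mathcal E\le LN^{-1/2}$, and $k$ is not restless for the window $T+1$, then $z_{k+1}\in\mathcal T_k$. Therefore
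$$2\pi_L\mathbb P(S_k)=\mathbb P(S_k,|\zeta|>C'L)\le\pi_L\mathbb P(S_k)+2\pi_L\frac CL+\mathbb P(k\text{ is restless}).$$
We sum over the $O(1/a)$ indices and apply Lemma 6. This gives $\limsup a\sum_k\mathbb P(S_k)\le C/L$, with $C$ independent of $L$. Finally, let $L\to\infty$. ∎

*Proof of Theorem 1.*

**Step 1 (Removing the smoothing costs no energy).** The indices with $s_k<\underline s$ contribute at most $C\underline s$ to $\sum_{k<\tau}\Gamma_k^+$, with $C$ independent of $\underline s$. For the other indices, (6) and (7) give
$$\Gamma_k=as_k^2\big(|\nabla u_{s_k}|^2-\Delta u_{s_k}\big)(x_k)+O_{\underline s}(a^2)\le aP_k+a\delta+Ca\mathbf 1_{\{s_k^2\Delta u_{s_k}(x_k)\le-\delta\}}+O_{\underline s}(a^2).$$
By (13) and Lemma 7,
$$\sum_{k<\tau}\Gamma_k^+\le C\underline s+\delta\log(\bar s/\underline s)+o_{\mathbb P}(1).$$
Letting first $\delta$ and then $\underline s$ tend to zero shows that this sum is $o_{\mathbb P}(1)$. By (12), (13) and $\mathcal H_{k_0}\le\Lambda$, we conclude that $\tau=k_1$ w.h.p., and that
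$$\max_{k_0\le j\le l\le k_1}(\mathcal H_l-\mathcal H_j)=o_{\mathbb P}(1).\tag{18}$$

**Step 2 (The energy reaches a critical level).** Let $k_2$ be the first index with $s_k\le a^{1/4}$. By (13), one of the $\lfloor1/a\rfloor$ preceding indices, say $k^*$, satisfies $P_{k^*}\le Ca$. At this index,
$$|\nabla u_{s_{k^*}}(x_{k^*})|^2\le Ca^{1/2},\qquad \mathcal H_{k^*}=\beta V(x_{k^*})+o(1).$$

Suppose that $x^{(j)}\to x$, $s^{(j)}\to0$ and $\nabla u_{s^{(j)}}(x^{(j)})\to0$. By (8), for every $r>0$ the origin lies in the closed convex hull of the gradients of $V$ on $B(x,2r)$. Hence $0\in\partial V(x)$. This is the usual consistency of mollified gradients [26].

By (18), $\beta V(x_{k^*})\le\Lambda+o_{\mathbb P}(1)$. The compactness of $K$ and the definition of $\ell_\beta$ now give $V(x_{k^*})\le\ell_\beta+o_{\mathbb P}(1)$.

**Step 3 (Conclusion).** By (7) and (18), w.h.p. we have, uniformly for $k_2\le k\le k_1$,
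$$x_k\in K,\qquad|v_k|\le Cs_k,\qquad V(x_k)\le\ell_\beta+o_{\mathbb P}(1).\tag{19}$$
By compactness, $\operatorname{dist}(x_k,\{V\le\ell_\beta\})\to0$ in probability, uniformly in this range. The deviations are controlled by (5), and the indices $k\ge k_1$ by Lemma 1. Since $t_k\ge T^*$ implies $s_k\le\bar s\sigma_2$, it also implies $k\ge k_2$ for large $N$. This proves the first assertion.

If $\underline V$ is an isolated critical value, then $\ell_\beta=\underline V$ for all large $\beta$. This proves the second assertion. ∎

## C Failure under Fast Noise Decay

*Proof of Theorem 2.* No restart is needed here. Each $X^i_k$ is a centered Gaussian, and we now let $s_k^2I_D$ denote its position covariance. For $k\ge1$,
$$h\sigma(t_{k-1})^2\le s_k^2\le Ce^{-2ak}.$$
Thus (4) holds for all $k\ge1$, and so do (10) and (11). Let $K$ be the closed unit ball. Since $w$ is even, $\mathbb E[W^1_0\Theta^1_0]=0$, and therefore $z_1=O_{\mathbb P}(N^{-1/2})$.

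Evenness also gives $\nabla u_s(0)=0$. By (7), $|s^2\nabla u_s(x)|\le Cs|x|$ on $K$. Hence, when $x_k\in K$,
$$|z_{k+1}-A_0z_k|\le Cs_k|z_k|+s_k|e_k|,\qquad A_0(x,v)=\big(x+h\sqrt m\,v,\ (1-h\gamma_2)v\big).$$
The powers of $A_0$ are bounded.

Let $\tau'$ be the minimum of $k_1$ and the first $k\ge1$ with $x_k\notin K$. Since $k_1=O(\log^2N)$, (11) shows that w.h.p. $|e_k|\le N^{-1/4}$ for $1\le k<\tau'$. As $\sum_ks_k\le C/a$, the discrete Gronwall inequality gives
$$\max_{1\le k\le\tau'}|z_k|\le C\big(|z_1|+N^{-1/4}/a\big)e^{C/a}.$$
The right side tends to zero in probability, because $1/a=o(\log N)$. Thus $\tau'=k_1$ w.h.p. and $z_{k_1}\to0$. Lemma 1 completes the proof. ∎

## D Rollout Complexity

Translate so that $\tilde\theta=0$.

**Lemma 8.** *Under the hypotheses of Theorem 3, the origin is the unique minimizer of $V$, and $\underline V<V_\infty$. Moreover, $\langle\nabla V(\theta),\theta\rangle\ge c|\theta|$ almost everywhere near the origin. In particular, $\underline V$ is an isolated critical value.*

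*Proof.* By Assumption 2, $\langle\nabla\mathcal J(\theta),\theta\rangle\ge\frac\eta2|\theta|$ almost everywhere on some ball $B(0,r_0)$, and $\mathcal J\ge\underline J+c$ outside it. These properties pass to $V$ for (W1) and (W2).

For (W3), we have $V=-\kappa^{-1}\log(1-\kappa\mathcal J_\kappa)$, where $\mathcal J_\kappa=\kappa^{-1}\mathbb E(1-e^{-\kappa F})$. The function $y\mapsto\kappa^{-1}(1-e^{-\kappa y})-y$ vanishes at $0$ and is $\kappa\bar F$-Lipschitz on $[0,\bar F]$. Thus $\mathcal J_\kappa-\mathcal J$ is uniformly $O(\kappa)$, and it is $O(\kappa)$-Lipschitz on $B(0,r_0)$. For small $\kappa$, both properties therefore hold for $\mathcal J_\kappa$, and hence for $V$.

Integration along almost every ray shows that the origin is the unique minimizer. The gradient inequality passes to Clarke subgradients, so the ball contains no other critical point. ∎

*Proof of Theorem 3.*

**Step 1 (A first-order recursion).** By Lemma 8 and (19), $x_k\to0$ in probability, uniformly for $k_2\le k\le k_1$. In this range $s_k\ge cN^{-3}$, so Lemma 3 gives
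$$\mathbb P(|r_k|>N^{-1/8},\ x_k\in K)\le CN^{-3/2}.$$
Hoeffding's inequality, applied conditionally on the positions, controls $\chi_k$ when $\varrho_k\le Cs_k$. A union bound shows that w.h.p., throughout the range,
$$|r_k|\le N^{-1/8},\qquad|\chi_k|^2+|\bar\Xi_k|^2\le C\log N/N=o(a).$$

Put $y_k=x_k+(\sqrt m/\gamma_2)v_k$, so that $|y_k-x_k|\le Cs_k$. By (3), $y_{k+1}-y_k$ equals $c_*d_k$ plus the mean noise, where $c_*=h(\gamma_1+m/\gamma_2)$. Expanding (9) gives, uniformly in $k$,
$$y_{k+1}-y_k=-c_*s_k^2\nabla u_{s_k}(x_k)+s_k\zeta_k+o(s_k^2+as_k).\tag{20}$$
Here $\zeta_k$ is the sum of $c_*\chi^1_k/(w_{s_k}(x_k)+r^0_k)$ and a linear function of $\bar\Xi_k$ with bounded coefficients.

Set $\zeta_k=0$ unless $x_k\in K$, $\varrho_k\le Cs_k$ and $|r_k|\le N^{-1/8}$. These conditions hold w.h.p. and are determined before the weights of step $k$ are drawn. Then $(\zeta_k)$ is a martingale difference sequence, and Hoeffding's lemma gives
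$$\mathbb E[e^{\langle\lambda,\zeta_k\rangle}\mid\text{past}]\le e^{C|\lambda|^2/N}\qquad(\lambda\in\mathbb R^D).\tag{21}$$

**Step 2 (Inward drift).** For almost every $\theta=x_k+s_kG$ near the origin, Lemma 8 gives
$$\langle\nabla V(\theta),y_k\rangle\ge c|y_k|-C(1+|G|)s_k.$$
By (8), there are constants $L_1\ge1$ and $\bar c>0$ such that
$$c_*\langle\nabla u_{s_k}(x_k),y_k\rangle\ge\bar c\,|y_k|\qquad\text{whenever }|y_k|\ge L_1s_k .$$

Let $\hat y_k=y_k/|y_k|$, with $\hat y_k=0$ if $y_k=0$. We use (21) in a Chernoff bound whose parameter is a small multiple of $N$, and take a union bound over pairs of indices. W.h.p., for all $k_2\le j\le l\le k_1$,
$$\sum_{k=j}^{l-1}s_k\langle\hat y_k,\zeta_k\rangle\le\frac{\bar c}4\sum_{k=j}^{l-1}s_k^2+C\frac{\log N}N .$$
Now apply $|y+y'|\le|y|+\langle y/|y|,y'\rangle+|y'|^2/(2|y|)$ to (20). If $s_k\ge a$ and $|y_k|\ge L_1s_k$, the last term is $o(s_k^2)$. When these two conditions hold for all $j\le k<l$, we obtain
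$$|y_l|\le|y_j|-\frac{\bar c}2\sum_{k=j}^{l-1}s_k^2+o(a).\tag{22}$$

**Step 3 (Tracking the minimizer).** Let $L_2=\max\{1,4L_1/\bar c,\bar s/h\}$, and let $k_3$ be the first index with $s_k\le L_2a$. We have $\sum_{k_2\le k<k_3}s_k^2\ge ca^{-1/2}\to\infty$. By (22), some $k\in[k_2,k_3)$ must therefore satisfy $|y_k|<L_1s_k$. Let $j-1$ be the last such index. By (20), $|y_j|\le2L_1s_j$.

For $k<k_3$ we have $s_k^2\ge L_2as_k\ge L_2(s_k-s_{k+1})$. Hence (22) gives
$$|y_{k_3}|\le2L_1s_j-\tfrac12\bar cL_2(s_j-s_{k_3})+o(a)\le2L_1s_{k_3}+o(a)\le Ca .$$

After $k_3$, we have $\sum_k(s_k^2+as_k)\le Ca$. By Doob's inequality, the martingale in (20) contributes $O_{\mathbb P}(\sqrt{a/N})=o_{\mathbb P}(a)$. Thus w.h.p. $|z_k|+\varrho_k\le Ca$ for $k_3\le k\le k_1$. Lemma 1 extends this to all $k\ge k_3$, because $N^{-5/2}/a=o(a)$. Since $t_k\ge T^*$ implies $k\ge k_3$, the energy bound follows.

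The stated choice of $\sigma_2$ and $N$ satisfies (2). It requires $N\lceil T^*/h\rceil=O(\epsilon^{-1}\log^3(1/\epsilon))$ weights, each of fixed cost.

**Step 4 (Lower bound).** We use Le Cam's two-point method. Let
$$\theta_\pm=(3\pm2\sqrt\epsilon,0,\dots,0),\qquad\mathcal J_\pm(\theta)=1+\min\{|\theta-\theta_\pm|,1\},\qquad F_\pm=\mathcal J_\pm+U,$$
where $U$ has density $\cos^2(\pi u/2)$ on $[-1,1]$. Both problems are bounded translates of one fixed problem. They satisfy Assumption 2, and $|\mathcal J_+-\mathcal J_-|\le4\sqrt\epsilon$.

The square root of the noise density has a derivative with squared $L^2$ norm $\pi^2/4$. At any query, the two answer laws therefore have Hellinger affinity at least $1-2\pi^2\epsilon$. Integrating out the answers in reverse order shows that the transcripts of $n_0$ adaptive queries have affinity at least $1-2\pi^2\epsilon n_0$. Their squared total variation distance is thus at most $4\pi^2\epsilon n_0$.

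The two sets $\{\theta:\frac12|\theta-\theta_\pm|^2\le\epsilon\}$ are disjoint. A successful algorithm therefore forces the total variation distance to be at least $1/3$. Hence $n_0\ge1/(36\pi^2\epsilon)$. ∎
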